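# A Reverse Law of Total Variance for the Conditional Distance Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional distance variance of Póczos and Schneider is the distance variance of $X$ given $Z=z$, averaged over $z$. For the ordinary variance, such an average never exceeds the unconditional value. Here we show that the distance variance of a real random variable obeys the opposite inequality once the conditional distributions have been shifted to a common center. Equality holds exactly when $X$ is a function of $Z$ plus independent noise. The center is an explicit location functional, and it cannot be replaced by the mean or the median. We also prove that the inequality fails in every dimension $d\ge2$, where it holds up to a factor of exact order $d$.

## 1. Introduction

Extra information is expected to reduce uncertainty. The variance, Gini's mean difference and the entropy are concave functions of the distribution, so on average they can only decrease when we observe another random variable. The analysis of variance rests on this fact.

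The distance variance $\mathcal V(X)$ of Székely et al. (2007) is a measure of spread that needs only a first moment. Póczos and Schneider (2012) introduced its conditional version $\mathcal V(X|Z)$. They illustrated that conditioning can move the distance covariance of two variables in either direction, but they did not compare $\mathcal V(X|Z)$ with $\mathcal V(X)$. In this paper we ask *what takes the place of the law of total variance*. The usual inequality fails. If $X$ is standard normal, then $\mathcal V(X)\approx0.401$, whereas observing $Z=|X|$ gives $\mathcal V(X|Z)=1$.

Our *main contribution* is to show that this example follows a general law. We define a location functional $\theta$, which we call the distance center. Let $\theta_Z$ be the center of a real variable $X$ given $Z$, and let $\varepsilon=X-\theta_Z$ be the residual. We prove that for every $Z$,

$$\mathcal V(X|Z)\ \ge\ \mathcal V(\varepsilon)+\tfrac13\,\mathbb E\big[\mathcal E(G_Z,G)^2\big].\tag{1}$$

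Here $G_Z$ and $G$ are the conditional and marginal distribution functions of $\varepsilon$, and $\mathcal E$ is the energy distance. Thus, after centering, the spread *within* the groups is at least the *total* spread plus a *between*-group term. Jensen's inequality does not give this directly, because $\mathcal V$ is a quartic function of the distribution that is neither convex nor concave. We show that adding a single square makes it convex.

The result has several consequences. The difference $\mathcal V(X|Z)-\mathcal V(\varepsilon)$ is nonnegative, and it vanishes exactly for the additive noise models used in causal discovery (Hoyer et al., 2009). Conditioning can lower the distance variance only by moving the center. We also find all real variables whose distance variance never increases under conditioning, and we obtain sharp bounds for scale mixtures.

Section 2 discusses earlier results, and Section 3 lists the known facts that we use. The center is defined in Section 4. Section 5 contains the reverse law and its multivariate counterpart. We treat Gaussian and unimodal examples in Section 6 and close with open questions. The longer proofs are in the Appendix.

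**Notation:** We write $|x|$ for the Euclidean norm, $\|h\|$ for the Lebesgue $L^2$ norm, and $X'$ for an independent copy of $X$. For a distribution function $F$ we put $\bar F\doteq1-F$, and $\mathcal V(F)$ is the corresponding distance variance. We always assume $\mathbb E|X|<\infty$. The variable $Z$ may take values in any measurable space, and no densities are assumed.

## 2. Related work

Distance covariance was introduced by Székely et al. (2007) and studied in metric spaces by Lyons (2013) and Janson (2021). Conditional versions were proposed by Póczos and Schneider (2012) and Wang et al. (2015). Sheng and Sriperumbudur (2023) related them to kernel methods. The work on conditional versions concerns the measurement and testing of conditional dependence.

The closest work to ours is Edelmann et al. (2020). They proved that $\mathcal V(X)\le\operatorname{Var}(X)$ and that $\mathcal V$ is monotone in the dispersive order. They also found the integral formula from which we start (Lemma 3). One of their examples has independent $X,Y$ with $\mathcal V(X+Y)<\mathcal V(X)$, which already implies that conditioning can increase $\mathcal V$. Zhang (2024) showed that $\mathcal V$ is not Schur-concave for categorical variables with three or more levels. These two results are counterexamples to concavity. To our knowledge, no general inequality in the opposite direction was known.

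Our convexity proof uses the classical method of deriving a Hardy-type inequality from a Riccati equation (see Beesack, 1961). Location functionals defined by equations in pairs of observations were studied by Maritz et al. (1977). In the multivariate case we bound centered distances by the smaller of two norms, as Janson (2021) does. We also use a cone argument for the spatial median that is similar to one of Minsker (2015).

## 3. Distance Variance

We follow the normalization of Póczos and Schneider (2012), so our $\mathcal V$ is the $\mathcal V^2$ of Székely et al. (2007).

**Definition 1 (Distance variance)** *Let $X\in\mathbb R^d$ have characteristic function $\mathcal F_X$, and let $c_d\doteq\pi^{(1+d)/2}/\Gamma((1+d)/2)$. Then*

$$\mathcal V(X)\doteq\iint\frac{|\mathcal F_X(t+s)-\mathcal F_X(t)\mathcal F_X(s)|^2}{c_d^2\,|t|^{1+d}|s|^{1+d}}\,dt\,ds.$$

The next lemma collects results of Székely et al. (2007), Lyons (2013) and Janson (2021).

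**Lemma 2** *Let $\alpha(x)\doteq\mathbb E|x-X|$. Then*

$$\mathcal V(X)=\mathbb E\Big[\big(|X-X'|-\alpha(X)-\alpha(X')+\mathbb E\alpha(X)\big)^2\Big]<\infty.$$

*If $\mathbb E|X|^2<\infty$, this equals $\mathbb E|X-X'|^2+(\mathbb E\alpha(X))^2-2\mathbb E[\alpha(X)^2]$. Moreover, $\mathcal V(a+bX)=b^2\mathcal V(X)$ for $a\in\mathbb R^d$ and $b\in\mathbb R$. If $X$ and $Y$ are independent, then $\mathcal V(X+Y)^{1/2}\le\mathcal V(X)^{1/2}+\mathcal V(Y)^{1/2}$.*

On the line we use the following formula of Edelmann et al. (2020).

**Lemma 3** *If $X\in\mathbb R$ has distribution function $F$, then $\mathcal V(X)=8\iint_{s<t}F(s)^2\bar F(t)^2\,ds\,dt$.*

The energy distance between two distribution functions is $\mathcal E(F,G)\doteq2\|F-G\|^2$. It is zero only when $F=G$.

## 4. Formal Problem Setup

**Definition 4 (Conditional distance variance)** *Let $\mathcal V(X|Z=z)$ be the distance variance of the conditional distribution of $X$ given $Z=z$. Put $\mathcal V(X|Z)\doteq\int\mathcal V(X|Z=z)\,P_Z(dz)\in[0,\infty]$.*

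Subtracting a function of $Z$ from $X$ does not change $\mathcal V(X|Z)$, but it does change $\mathcal V(X)$. To compare the two quantities, we must therefore decide how to align the conditional distributions. For a real $X$ with distribution function $F$ and for $a\in\mathbb R$, let

$$D_a(F)\doteq\int_a^\infty\bar F^2-\int_{-\infty}^aF^2=\mathbb E[\operatorname{median}(X,X',a)]-a.$$

**Lemma 5** *The map $a\mapsto D_a(F)$ has a unique zero $\theta(F)$, and $|D_a(F)|\le|\theta(F)-a|\le2|D_a(F)|$.*

**Proof** The map is absolutely continuous, and its derivative $-(F^2+\bar F^2)$ lies in $[-1,-1/2]$. ■

**Definition 6 (Distance center and residual)** *We call $\theta(F)$ the distance center of $F$. If $F_z$ is the distribution function of $X$ given $Z=z$, we put $\theta_Z\doteq\theta(F_Z)$ and $\varepsilon\doteq X-\theta_Z$.*

The center is equivariant under affine maps, so for a symmetric distribution it is the point of symmetry. The variable $\theta_Z$ is measurable, because $\theta_z>a$ if and only if $D_a(F_z)>0$. Lemma 5 with $a=0$ gives $|\theta_Z|\le2\mathbb E[|X|\mid Z]$. Hence $\varepsilon$ is integrable and $\mathcal V(\varepsilon)<\infty$. Our goal is to compare this number with $\mathcal V(X|Z)$.

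## 5. The Reverse Law

We first separate the two tails of the distribution. Let $\mathcal H$ be the vector space of bounded measurable functions $f:(0,\infty)\to\mathbb R$ with $\int_0^\infty xf(x)^2dx<\infty$. For $f\in\mathcal H$, put

$$J(f)\doteq\iint_{0<x<y}\big[f(x)^2+(1-f(x))^2\big]\,f(y)^2\,dx\,dy.$$

**Lemma 7 (Separating the tails)** *Let $f_-(x)\doteq F(a-x)$ and $f_+(x)\doteq\bar F(a+x)$. Then $f_\pm\in\mathcal H$, and*

$$\mathcal V(F)+4D_a(F)^2=8J(f_-)+8J(f_+).$$

**Proof** Both $xf_\pm(x)$ and $\int f_\pm$ are at most $\mathbb E|X-a|$, so $f_\pm\in\mathcal H$. Split the integral in Lemma 3 into the regions $s<t<a$, $a<s<t$ and $s<a<t$. This gives

$$\tfrac18\mathcal V(F)=\sum_\pm\iint_{0<x<y}(1-f_\pm(x))^2f_\pm(y)^2\,dx\,dy+\|f_-\|^2\|f_+\|^2 .$$

Since $D_a(F)=\|f_+\|^2-\|f_-\|^2$, adding $\frac12D_a(F)^2$ turns the last term into $\frac12\|f_-\|^4+\frac12\|f_+\|^4$. Finally, $\frac12\|f\|^4=\iint_{0<x<y}f(x)^2f(y)^2\,dx\,dy$. ■

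The next lemma is the main step. Note that the integrand of $J$ is not a convex function of $(f(x),f(y))$.

**Lemma 8 ($J$ is convex)** *For $f,h\in\mathcal H$, the function $\lambda\mapsto J(f+\lambda h)$ is a polynomial $\sum_{k=0}^4J_k(f,h)\lambda^k$. Its coefficients satisfy $J_4(f,h)=\|h\|^4$ and $J_2(f,h)\ge0$.*

**Proof** See Appendix A. ■

**Theorem 9** *For every real $X$, every $Z$ and every $a\in\mathbb R$,*

$$\mathcal V(X|Z)+4\,\mathbb E\big[D_a(F_Z)^2\big]\ \ge\ \mathcal V(X)+4D_a(F)^2+\tfrac13\,\mathbb E\big[\mathcal E(F_Z,F)^2\big].$$

**Proof** Let $P(\lambda)\doteq J(f+\lambda h)$, and write $J_k=J_k(f,h)$. Lemma 8, applied at $f+h/3$, gives $0\le\frac12P''(1/3)=J_2+J_3+\frac23J_4$. Therefore

$$J(f+h)\ge J(f)+J_1(f,h)+\tfrac13\|h\|^4.\tag{2}$$

The linear term is $J_1(f,h)=\int\gamma h$, where

$$\gamma(x)=(4f(x)-2)\int_x^\infty f^2+2f(x)\int_0^x\big[f^2+(1-f)^2\big].$$

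Take $f=f_\pm$, and let $f_\pm+h_{\pm,z}$ be the corresponding tail of $F_z$. Then $|\gamma|\le4\mathbb E|X-a|$. Also $\mathbb E\int|h_{\pm,Z}|<\infty$, and $\mathbb E\,h_{\pm,Z}(x)=0$ for each $x$. By Fubini's theorem, the linear term has expectation zero.

Now add (2) for the two tails, multiply by 8, take expectations and use Lemma 7. The remainder has the stated form because

$$8\big(\|h_{-,z}\|^4+\|h_{+,z}\|^4\big)\ge4\|F_z-F\|^4=\mathcal E(F_z,F)^2.\qquad■$$

**Theorem 10 (Reverse law of total variance)** *Inequality (1) holds for every real $X$ and every $Z$. In particular,*

$$\mathcal V(X-\theta_Z)\le\mathcal V(X|Z),$$

*with equality if and only if $X=g(Z)+N$ for a measurable function $g$ and a variable $N$ independent of $Z$.*

**Proof** Apply Theorem 9 to $\varepsilon$ with $a=0$. Since $D_0(G_Z)=0$ and $\mathcal V(\varepsilon|Z)=\mathcal V(X|Z)$, we obtain (1). If $\mathcal V(\varepsilon)=\mathcal V(X|Z)$, then (1) forces $G_Z=G$ almost surely, so $\varepsilon$ is independent of $Z$. Conversely, if $X=g(Z)+N$, then $\varepsilon$ differs from $N$ by a constant, and both sides equal $\mathcal V(N)$. ■

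The theorem applies to empirical distributions too. Center each of several samples at its own distance center and pool them. The pooled distance variance is then at most the average of the separate ones, weighted by sample size.

Without centering, we have the following bound.

**Corollary 11** *For every real $X$ and every $Z$,*

$$\mathcal V(X)+\tfrac13\,\mathbb E\big[\mathcal E(F_Z,F)^2\big]\le\mathcal V(X|Z)+4\operatorname{Var}(\theta_Z).$$

*Hence, if $\theta_Z$ is constant, then $\mathcal V(X|Z)>\mathcal V(X)$ unless $X$ and $Z$ are independent.*

**Proof** Take $a=\mathbb E\theta_Z$ in Theorem 9 and use Lemma 5. ■

### 5.1. When Does Conditioning Reduce the Distance Variance?

Call $Z$ a *fair sign* if it takes the values $\pm1$ with probability $1/2$ each. The next theorem shows that a fair sign can lower the distance variance only if it is correlated with one particular function of $X$. With $\theta=\theta(F)$, this function is

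$$\psi(x)\doteq\int_\theta^x\big[F(s)\mathbf 1_{s<\theta}+\bar F(s)\mathbf 1_{s\ge\theta}\big]\,ds.$$

It is bounded and nondecreasing.

**Theorem 12 (One direction of decrease)** *If $X$ is real and $Z$ is a fair sign, then*

$$\mathcal V(X|Z)\ge\mathcal V(X)+\mathcal E(F_1,F)^2-16\big(\mathbb E[Z\psi(X)]\big)^2.$$

**Corollary 13** *Let $X$ be real. The inequality $\mathcal V(X|Z)\le\mathcal V(X)$ holds for every jointly distributed $Z$ if and only if $X$ is constant, or $X$ takes two values whose probabilities lie in $[1/3,2/3]$.*

Both statements are proved in Appendix B.

### 5.2. Random Vectors

A *centering rule* is a measurable map $m$ from the integrable distributions on $\mathbb R^d$ to $\mathbb R^d$ that sends every distribution symmetric about the origin to $0$. Write $m_Z$ for its value at the conditional distribution of $X$. Let $K_d$ be the infimum of the constants $K$ for which some centering rule satisfies

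$$\mathcal V(X-m_Z)\le K\,\mathcal V(X|Z)\qquad\text{for all }X\in\mathbb R^d\text{ and all }Z.$$

**Theorem 14 (Dependence on the dimension)** *We have $K_1=1$, and $K_d>1$ for every $d\ge2$. Moreover, $d/40\le K_d\le384\,d$. The upper bound holds with the spatial median as the centering rule.*

**Proof** Theorem 10 gives $K_1\le1$, and a constant $Z$ gives $K_1\ge1$. For the other claims, see Appendix C. ■

## 6. Examples

### 6.1. Gaussian Distributions

One might hope to replace $\theta_Z$ in Theorem 10 by the conditional mean or median. This fails already for a Gaussian $X$, even if we fix any finite number of conditional moments and quantiles.

**Theorem 15** *Let $X$ be standard normal, and let $s_1,\dots,s_k\in\mathbb R$. There is a fair sign $Z$ with $\mathcal V(X|Z)<\mathcal V(X)$ such that, for $z=\pm1$ and $j=1,\dots,k$,*

$$\mathbb E[X^j|Z=z]=\mathbb E[X^j],\qquad F_z(s_j)=F(s_j).$$

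*Both conditional distributions have smooth positive densities.*

**Proof** See Appendix D. ■

### 6.2. Scale Mixtures

The reverse law improves the bound $\mathcal V(X)\le\operatorname{Var}(X)$ to the best possible constant in two standard classes.

**Corollary 16** *Let $0<\operatorname{Var}(X)<\infty$.*

*(i) If $X$ is symmetric and unimodal, then $\mathcal V(X)\le\frac8{15}\operatorname{Var}(X)$, with equality exactly for uniform distributions.*

*(ii) If $X$ is a scale mixture of centered Gaussians, then $\mathcal V(X)\le\big(\frac43-\frac{4(\sqrt3-1)}\pi\big)\operatorname{Var}(X)$, with equality exactly for Gaussian distributions.*

**Proof** After a shift, we can write $X=SY$ with $S\ge0$ independent of $Y$. In (i), $Y$ is uniform on $[-1,1]$, by Khintchine's theorem (see Dharmadhikari and Joag-Dev, 1988). In (ii), $Y$ is standard normal. In both cases $\theta_S=0$, so Corollary 11 gives

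$$\mathcal V(X)\le\mathcal V(X|S)=\mathbb E[S^2]\,\mathcal V(Y)=\frac{\mathcal V(Y)}{\operatorname{Var}(Y)}\operatorname{Var}(X).$$

The stated constants are the values of this ratio (Edelmann et al., 2020). Equality makes $X$ independent of $S$. Then $\mathbb E[|X|\mid S]=S\,\mathbb E|Y|$ is constant, and so is $S$. ■

A scale mixture also shows that the remainder in (1) has the right order. Let $X=ZY$, where $Y$ is a fair sign and $Z$ is an independent Bernoulli($q$) variable. Then $\varepsilon=X$, and

$$\mathcal V(X|Z)-\mathcal V(X)=q-q^2-q^2(1-q)^2,\qquad\mathbb E\big[\mathcal E(G_Z,G)^2\big]=q(1-q)^4+(1-q)q^4 .$$

The ratio of these quantities tends to 1 as $q\to0$. The best constant in (1) therefore lies between $1/3$ and $1$.

## 7. Conclusion

On the line, conditioning increases the distance variance of the centered residual unless the model has additive independent noise. In dimension $d\ge2$, the inequality survives only with a factor of order $d$.

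We have not determined the best constants in place of $1/3$ in (1) and $4$ in Corollary 11. We also do not know whether $K_d/d$ converges. A test of the additive noise model based on $\mathcal V(X|Z)-\mathcal V(\varepsilon)$ would require the limiting distribution of an estimator of this difference, which we have not studied.

## References

- P. Beesack. Hardy's inequality and its extensions. *Pacific Journal of Mathematics*, 11:39–61, 1961.
- S. Dharmadhikari and K. Joag-Dev. *Unimodality, Convexity, and Applications*. Academic Press, 1988.
- D. Edelmann, D. Richards, and D. Vogel. The distance standard deviation. *Annals of Statistics*, 48(6):3395–3416, 2020. See also arXiv:1705.05777v1.
- P. Hoyer, D. Janzing, J. Mooij, J. Peters, and B. Schölkopf. Nonlinear causal discovery with additive noise models. In *NIPS 21*, 2009.
- S. Janson. On distance covariance in metric and Hilbert spaces. *ALEA*, 18, 2021. arXiv:1910.13358.
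- R. Lyons. Distance covariance in metric spaces. *Annals of Probability*, 41(5):3284–3305, 2013.
- J. Maritz, M. Wu, and R. Staudte. A location estimator based on a U-statistic. *Annals of Statistics*, 5(4):779–786, 1977.
- S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 21(4):2308–2335, 2015.
- B. Póczos and J. Schneider. Conditional distance variance and correlation. Manuscript, Carnegie Mellon University, 2012.
- T. Sheng and B. Sriperumbudur. On distance and kernel measures of conditional dependence. *Journal of Machine Learning Research*, 24, 2023.
- G. Székely, M. Rizzo, and N. Bakirov. Measuring and testing dependence by correlation of distances. *Annals of Statistics*, 35(6):2769–2794, 2007.
- X. Wang, W. Pan, W. Hu, Y. Tian, and H. Zhang. Conditional distance correlation. *Journal of the American Statistical Association*, 110(512):1726–1734, 2015.
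- Q. Zhang. A note on distance variance for categorical variables. arXiv:2405.06813, 2024.

# Supplementary Material–Appendix

## Appendix A. Proof of Lemma 8

Let $\varphi(x)\doteq f(x)^2+(1-f(x))^2$. The integrand of $J(f+\lambda h)$ is

$$\big[\varphi+2\lambda(2f-1)h+2\lambda^2h^2\big](x)\cdot\big[f^2+2\lambda fh+\lambda^2h^2\big](y).$$

The factors in $x$ are bounded and $\int y(f^2+h^2)\,dy<\infty$, so every term is absolutely integrable over $0<x<y$. The coefficient of $\lambda^4$ is $2\iint_{x<y}h(x)^2h(y)^2\,dx\,dy=\|h\|^4$.

Introduce the functions

$$T(x)\doteq\int_x^\infty f^2,\qquad U(x)\doteq\int_x^\infty fh,\qquad W(x)\doteq2T(x)+\int_0^x\varphi .$$

They are locally Lipschitz, and all identities for their derivatives hold almost everywhere. We have $W'=1-2f$, and $0\le W(x)\le C(1+x)$ for some constant $C$. Since $U'=-fh$, we also have $\int_0^\infty fhU=U(0)^2/2$. Collecting the terms in $\lambda^2$ gives

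$$J_2=\int_0^\infty\big[Wh^2+4(2f-1)hU\big]=\int_0^\infty\big[Wh^2-4(1-f)hU\big]+2U(0)^2.\tag{3}$$

If $T(0)=0$, then $U=0$ and $J_2\ge0$. Otherwise, let $x_1\doteq\sup\{x:T(x)>0\}\in(0,\infty]$. Beyond $x_1$ we have $U=0$, so the last integrand in (3) is nonnegative there. On $[0,x_1)$, define $\tau\doteq T/W$. Then $0<\tau\le1/2$, $\tau(0)=1/2$, and

$$\tau'=-\frac{f^2+\tau(1-2f)}W=-\frac AW,\qquad\text{where }A\doteq\tau(1-f)^2+(1-\tau)f^2 .$$

Next we choose a multiplier that is a fixed function of $\tau$. The polynomial $u(\tau)\doteq\tau(2-3\tau)$ is positive on $(0,1/2]$ and satisfies $((1-\tau)u')'=-4u/\tau$. Therefore the function

$$p(\tau)\doteq\frac{(1-\tau)u'(\tau)}{u(\tau)}=\frac{2(1-\tau)(1-3\tau)}{\tau(2-3\tau)}$$

solves the Riccati equation

$$\frac{dp}{d\tau}=-B,\qquad\text{where }B\doteq\frac4\tau+\frac{p^2}{1-\tau}.$$

Moreover, $p(1/2)=-2$, and $\tau p(\tau)$ is bounded on $(0,1/2]$.

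Evaluate $p$ and $B$ at $\tau(x)$. Then $\frac{d}{dx}(pU^2)=ABU^2/W-2pfhU$, and thus

$$Wh^2-4(1-f)hU+\frac d{dx}(pU^2)=Wh^2-2\big[2(1-f)+pf\big]hU+\frac{AB}WU^2.\tag{4}$$

By the Cauchy–Schwarz inequality,

$$\big[2(1-f)+pf\big]^2\le\big[\tau(1-f)^2+(1-\tau)f^2\big]\Big[\frac4\tau+\frac{p^2}{1-\tau}\Big]=AB.$$

Hence the right side of (4) is a nonnegative quadratic form in $(h,U)$. Integrating over $[0,x]$ with $x<x_1$, we get

$$\int_0^x\big[Wh^2-4(1-f)hU\big]+2U(0)^2\ge-p(\tau(x))\,U(x)^2.$$

It remains to bound the boundary term. Since $U(x)^2\le T(x)\int_x^{x_1}h^2$ and $T=\tau W$,

$$|p(\tau(x))|\,U(x)^2\le|\tau p|\,W(x)\int_x^{x_1}h^2\le C'\int_x^{x_1}(1+y)h(y)^2\,dy.$$

This tends to zero as $x\uparrow x_1$. By (3), $J_2\ge0$. ■

## Appendix B. Proofs for Section 5.1

**Proof of Theorem 12**

Let $h(s)\doteq\mathbb E[Z\mathbf 1_{X\le s}]$. Then $F_{\pm1}=F\pm h$ and $|h|\le\min(F,\bar F)$. By Lemma 3, $\mathcal V(F+\lambda h)=\sum_{k=0}^4b_k\lambda^k$ for $|\lambda|\le1$. Here $b_4=4\|h\|^4=\mathcal E(F_1,F)^2$, and

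$$b_2=b_2(h)=8\int wh^2-32\iint_{s<t}F(s)\bar F(t)h(s)h(t)\,ds\,dt,\tag{5}$$

where $w(s)\doteq\int_{-\infty}^sF^2+\int_s^\infty\bar F^2$. Averaging over $\lambda=\pm1$ gives

$$\mathcal V(X|Z)-\mathcal V(X)=b_2+b_4.\tag{6}$$

At $\theta=\theta(F)$ we have $D_\theta(F+\lambda h)=-2\lambda\int\psi'h+O(\lambda^2)$. By Lemmas 7 and 8, the coefficient of $\lambda^2$ in $\mathcal V(F+\lambda h)+4D_\theta(F+\lambda h)^2$ is nonnegative. This means that $b_2+16(\int\psi'h)^2\ge0$. Finally, Fubini's theorem and $\mathbb EZ=0$ give $\int\psi'h=-\mathbb E[Z\psi(X)]$. ■

**Proof of Corollary 13**

The constant case is trivial. Suppose that the support of $X$ has at least three points. The bounded functions of $X$ then form a space of dimension at least three. So there is a function $g$ with $|g|\le1$ such that $g(X)$ is not almost surely zero and

$$\mathbb Eg(X)=\mathbb E[g(X)\psi(X)]=0.$$

Choose $Z\in\{-1,1\}$ with $\mathbb E[Z|X]=g(X)$. This is a fair sign with $F_1\ne F$, so Theorem 12 gives $\mathcal V(X|Z)>\mathcal V(X)$.

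If $X$ takes two values, we may assume that it is Bernoulli($p$) with $0<p\le1/2$. Let $v(r)\doteq4r^2(1-r)^2$ and $p_Z\doteq\Pr(X=1|Z)$. By Lemma 3, $\mathcal V(X)=v(p)$ and $\mathcal V(X|Z)=\mathbb Ev(p_Z)$. Expanding, we find

$$v(r)-v(p)-v'(p)(r-p)=4(r-p)^2\big[(1-p-r)^2-2p(1-p)\big].$$

If $p\ge1/3$, then $(1-p-r)^2\le(1-p)^2\le2p(1-p)$ for all $r\in[0,1]$. Since $\mathbb Ep_Z=p$, this gives $\mathbb Ev(p_Z)\le v(p)$. If $p<1/3$, let $p_Z$ equal $1/3$ with probability $3p$, and $0$ otherwise. Then $\mathbb Ev(p_Z)=16p/27>v(p)$, because $p(1-p)^2<4/27$. ■

## Appendix C. Proof of Theorem 14

**The upper bound**

For a random vector $Y$, let

$$\mathcal M(Y)\doteq\mathbb E\big[\min(|Y|,|Y'|)^2\big]=\int_0^\infty2r\Pr(|Y|>r)^2\,dr\le(\mathbb E|Y|)^2.$$

The minimizers of $a\mapsto\mathbb E|X-a|$ form a point or a compact segment. We take the midpoint of this set as the spatial median. This is a centering rule.

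**Lemma 17** *If $X\in\mathbb R^d$ has spatial median $m$, then $\mathcal V(X)\le4\mathcal M(X)$ and $\mathcal M(X-m)\le96\,d\,\mathcal V(X)$.*

**Proof** The kernel $k(x,y)\doteq|x|+|y|-|x-y|$ lies between $0$ and $2\min(|x|,|y|)$. Up to sign, its doubly centered version is the kernel in Lemma 2. Double centering is an orthogonal projection in $L^2$, so $\mathcal V(X)\le\mathbb E[k(X,X')^2]\le4\mathcal M(X)$.

For the second claim, first let $Y$ be symmetric about the origin, and let $\Delta(x,y)$ be its doubly centered distance kernel. The function $\alpha$ of Lemma 2 is even, so

$$\frac{\Delta(x,-y)-\Delta(x,y)}2=\frac{|x+y|-|x-y|}2=\frac{2\langle x,y\rangle}{|x+y|+|x-y|}.$$

Write $\hat x\doteq x/|x|$, with $\hat0\doteq0$. The square of the last expression is at least

$$\frac{\langle x,y\rangle^2}{|x|^2+|y|^2}\ge\tfrac12\min(|x|,|y|)^2\langle\hat x,\hat y\rangle^2.$$

Both $\Delta(Y,Y')$ and $\Delta(Y,-Y')$ have second moment $\mathcal V(Y)$. Let $\Sigma_r\doteq\mathbb E[\hat Y\hat Y^T\mathbf 1_{|Y|>r}]$. Minkowski's inequality and $\operatorname{tr}(\Sigma_r^2)\ge(\operatorname{tr}\Sigma_r)^2/d$ give

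$$\mathcal V(Y)\ge\frac12\int_0^\infty2r\operatorname{tr}(\Sigma_r^2)\,dr\ge\frac{\mathcal M(Y)}{2d}.\tag{7}$$

Now fix $r>0$ and a point $x$ with $|x-m|>r$. Let $e$ be the unit vector in the direction of $x-m$, and let $\Omega$ be the event $|X-x|\le\sqrt3r/2$. On $\Omega$ we have $X\ne m$, and the angle between $X-m$ and $e$ is at most $\pi/3$. So the one-sided derivative of $a\mapsto\mathbb E|X-a|$ at $m$ in the direction $e$ is at most $-\frac12\Pr(\Omega)+1-\Pr(\Omega)$. This derivative is nonnegative, hence $\Pr(\Omega)\le2/3$. Taking $x=X'$ yields

$$\Pr\big(|X-X'|>\sqrt3r/2\big)\ge\tfrac13\Pr(|X-m|>r).$$

Square this inequality and integrate it against $2r\,dr$. Together with (7) and Lemma 2, this gives

$$\mathcal M(X-m)\le12\,\mathcal M(X-X')\le24\,d\,\mathcal V(X-X')\le96\,d\,\mathcal V(X).\qquad■$$

The integral formula shows that $\mathcal M$ is convex in the distribution. Write $\mathcal M_z$ for its value at the conditional distribution of $X-m_z$ given $Z=z$. By Jensen's inequality and Lemma 17,

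$$\mathcal V(X-m_Z)\le4\mathcal M(X-m_Z)\le4\,\mathbb E\mathcal M_Z\le384\,d\,\mathcal V(X|Z).$$

**The lower bound of order $d$**

In both remaining examples the conditional distributions are symmetric about the origin, so $m_Z=0$ for every centering rule.

Let $Y$ be uniform on the unit sphere of $\mathbb R^d$, and let $\delta\doteq\mathbb E|Y-Y'|\le\sqrt2$. Since $\big||Y-Y'|-\sqrt2\big|\le\sqrt2\,|\langle Y,Y'\rangle|$, Lemma 2 gives $\mathcal V(Y)=\operatorname{Var}|Y-Y'|\le2/d$.

Let $X=ZY$, where $Z$ is an independent Bernoulli($q$) variable. Then $|X-X'|=Z+Z'+ZZ'(|Y-Y'|-2)$. The doubly centered version of this distance is

$$(\delta-2)(Z-q)(Z'-q)+ZZ'\big(|Y-Y'|-\delta\big).$$

The two terms are orthogonal, so

$$\mathcal V(X)=(2-\delta)^2q^2(1-q)^2+q^2\mathcal V(Y),\qquad\mathcal V(X|Z)=q\,\mathcal V(Y).$$

With $q=1/3$ we get $K_d\ge\frac2{27}(2-\sqrt2)^2d\ge d/40$.

**Failure in the plane**

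By Lemma 2, an isometric embedding does not change $\mathcal V$. It therefore suffices to give an example with $d=2$.

Let $Y$ be uniform on the unit circle. Let $R$ be independent of $Y$ and take the values $(r_1,r_2,r_3)=(0,1,3)$ with probabilities $p=(p_1,p_2,p_3)$. By Lemma 2,

$$\mathcal V(RY)=Q(p)\doteq2\sum_ip_ir_i^2+(p^T\kappa p)^2-2\sum_ip_i(\kappa p)_i^2,$$

where $\kappa_{ij}\doteq\mathbb E|r_iY-r_jY'|$. Explicitly,

$$\kappa=\begin{pmatrix}0&1&3\\1&4/\pi&\beta\\3&\beta&12/\pi\end{pmatrix},\qquad\beta=3\sum_{n\ge0}\binom{1/2}{n}^29^{-n}=3.083928\ldots$$

The series is Parseval's identity for the function $(1-e^{it}/3)^{1/2}$.

Take $p=(3/5,0,2/5)$ and $v=(-7,5,2)$. With errors below $10^{-5}$,

$$u\doteq\kappa p=(1.2,\ 1.83357,\ 3.32789),\qquad b\doteq\kappa v=(11,\ 5.53406,\ 2.05908).$$

The coefficient of $\lambda^2$ in $Q(p+\lambda v)$ is

$$Q_2=4\langle p,b\rangle^2+2\langle p,u\rangle\langle v,b\rangle-2\sum_ip_ib_i^2-4\sum_iv_iu_ib_i .$$

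The four terms are $220.44$, $-185.47$, $-148.59$ and $111.84$, each within $0.01$. Thus $Q_2<-1.7$.

For small $\lambda>0$, let a fair sign $Z$ choose between the probability vectors $p$ and $p+2\lambda v$ for $R$. Then $X=RY$ satisfies

$$\mathcal V(X|Z)-\mathcal V(X)=\tfrac12Q(p)+\tfrac12Q(p+2\lambda v)-Q(p+\lambda v)=Q_2\lambda^2+O(\lambda^3)<0.$$

Hence $K_d>1$ for all $d\ge2$. ■

## Appendix D. Gaussian

**Proof of Theorem 15**

Let $F$ and $\phi$ be the standard normal distribution function and density. The weight in (5) is $w(s)=\mathbb E|X-s|-\frac12\mathbb E|X-X'|$, which lies between two positive multiples of $1+|s|$. By Lemma 3 and the Cauchy–Schwarz inequality, (5) defines a continuous quadratic form $b_2$ on $L^2(w\,ds)$.

The function $2\sqrt\pi\,\phi^2$ is the density of $\mathcal N(0,1/2)$. Therefore

$$\int w\phi^2=\frac1{2\sqrt\pi}\Big(\sqrt{\frac3\pi}-\frac1{\sqrt\pi}\Big)=\frac{\sqrt3-1}{2\pi}.$$

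For $h=\phi$, the double integral in (5) equals $\iint_{0<u<v<1}u(1-v)\,du\,dv=1/24$. Hence

$$b_2(\phi)=\frac{4(\sqrt3-1)}\pi-\frac43<0.$$

Let $\mathcal S$ be the space of smooth compactly supported functions $h$ such that $h(s_j)=0$ and $\int s^{j-1}h(s)\,ds=0$ for $j=1,\dots,k$. We claim that $\mathcal S$ is dense in $L^2(w\,ds)$.

Suppose that $g$ is orthogonal to $\mathcal S$. On smooth compactly supported functions, the functional $h\mapsto\int hgw$ is then a linear combination of the $2k$ functionals that define $\mathcal S$. Testing it away from the points $s_j$ shows that $gw$ equals a polynomial almost everywhere. But $\int(gw)^2/w<\infty$ and $w\le C(1+|s|)$, so this polynomial is zero. This proves the claim.

By continuity, some $h\in\mathcal S$ has $b_2(h)<0$. For small $\lambda>0$, the functions $F\pm\lambda h$ are distribution functions with smooth positive densities. They agree with $F$ at every $s_j$. Integration by parts shows that they also have the same first $k$ moments as $F$. Let a fair sign $Z$ choose between them. Then $X$ is standard normal, and by (6),

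$$\mathcal V(X|Z)-\mathcal V(X)=b_2(h)\lambda^2+4\|h\|^4\lambda^4,$$

which is negative when $\lambda$ is small enough. ■
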